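# A capacity law for non-linear pure-state data embeddings on noisy qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amplitude embedding stores exponentially many features in a quantum register. We determine how much of this compactness a non-linear embedding can keep under noise. We consider models that map data to a pure state on at most $m$ qubits, apply a trainable unitary and measure every qubit. An implementation may encode the data in $m$ physical qubits in any way. After noise has acted on each qubit, it may perform any parameter-dependent measurement. It must reproduce the model's output distribution to a small constant error, on average over a Haar-random trainable unitary. We prove that the embedded states can then be specified, to constant trace distance, by $2^{mQ+o(m)}$ classical bits per data point, where $Q$ is the quantum capacity of the noise. Error-corrected amplitude embedding attains this exponent. For amplitude damping, the optimal number of bits is $2^{\tilde\Theta(\sqrt m)}$ at damping probability $1/2$, and $m^{\Theta(\log m)}$ strictly between $1/2$ and $1$. For depolarizing noise with error probability in $(1/4,3/4]$, it is polynomial in $m$. Nothing is assumed about the data set or about how the states depend on the data. The main tool is a new bound on the metric entropy of joint numerical ranges.

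## I. Introduction

The data embedding largely decides what a variational quantum circuit (VQC) can express. For angle embedding, Ref. [2] identified the accessible Fourier spectrum, and Ref. [3] related the variance of the Fourier coefficients to their redundancies. Ref. [4] bounded the coefficients that any subsequent channel can produce. Kang, Sevior and Usman [1] extended Fourier analysis to amplitude embedding. They argue that non-linear embeddings are indispensable because $d$ features can be stored in $\log d$ qubits, and they ask how much noise such models tolerate. Under a decorrelation assumption, they find that noise suppresses the coefficient variance exponentially in the number of noisy gates, in line with noise-induced barren plateaus [5].

These results concern particular embeddings, and leave open whether a better embedding could stay compact at the same noise level. One remedy is to put the amplitude-embedded state in a quantum code, which works up to the quantum capacity [6,7]. The data are classical, however, so the encoder knows the state. It can make copies, and it can choose a different code for each data point. The embedded states need not fill a subspace or form a continuous family.

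Existing converses do not cover this freedom. The recent strong converses for the quantum capacity [8–10], and the optimal fidelities of zero-capacity erasure channels [11], concern entanglement or unknown states. Non-linear encoders were treated in Ref. [12] for memoryless sources and noiseless qubits. They were treated in Refs. [13,14] for classical messages and the set of all states.

Here we prove a converse for arbitrary sets of pure states, arbitrary encoders and arbitrary readouts. We assume that the noise separates the data-dependent stage from the parameter-dependent stage, and that the full output distribution is to be reproduced. In this setting no embedding has a better exponent than error-corrected amplitude embedding. Beyond the capacity threshold of amplitude damping, erasure or depolarizing noise, every embedding that survives has a classical description of quasi-polynomial length.

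Section II defines the model. Section III A states the capacity law, and Section III B reduces it to a statement about codes. Section III C gives the entropy bound behind the reduction, and Section III D bounds the codes. The proofs are in Appendix A.

## II. Preliminaries

Logarithms are to base 2, and $\|\cdot\|_p$ is the Schatten norm. The Euclidean and operator norms are written $\|\cdot\|$.

### A. Variational models and their description length

A *pure-state embedding* on $n$ qubits is any map $x\mapsto\phi_x$ from a set $\mathcal X$ to unit vectors of $\mathbb C^D$, where $D=2^n$. With trainable unitary $W$, the model has output distribution

$$p_{x,W}(j)=|\langle j|W|\phi_x\rangle|^2 .$$

The *description length* $L_\delta(\phi)$ is the logarithm of the largest number of states $\phi_x$ with pairwise trace distances greater than $\delta$. A maximal such family is a $\delta$-net. Hence $\lceil L_\delta(\phi)\rceil$ classical bits per data point determine $p_{x,W}$ to total variation distance $\delta$, for all $W$ at once.

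Amplitude embedding of $d=D$ features is $\phi_x=x/\|x\|$. It has $L_\delta=\Omega(d)$ for $\delta\le1/2$, on both feature domains of Ref. [1]. Indeed, there are $2^{\Omega(d)}$ binary vectors of weight $d/2$ with pairwise inner products at most $3d/8$. Likewise, any embedding that separates binary inputs at Hamming distance $d/4$ or more by trace distance above $\delta$ has $L_\delta=\Omega(d)$. An upper bound on $L_\delta$ therefore limits the number of features that can be embedded.

### B. Noisy implementations

An *$\epsilon$-implementation* of $\phi$ through a channel $\mathcal M:A\to B$ consists of states $\rho_x$ on $A$ and POVMs $\{O_{W,j}\}_{j=1}^D$ on $B$, measurable in $W$, such that

$$\mathbb E_W\ \frac12\sum_j\big|\operatorname{tr}[O_{W,j}\mathcal M(\rho_x)]-p_{x,W}(j)\big|\le\epsilon\qquad\text{for all }x .$$

Here $W$ is Haar distributed. The maps $x\mapsto\rho_x$ and $W\mapsto O_{W,j}$ are otherwise unrestricted, and the readout need not reconstruct $\phi_x$. Noise inside either stage can be absorbed into these maps, so our upper bounds also hold with noisy gates. Our constructions assume that both stages are ideal.

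We mostly take $\mathcal M=\mathcal N^{\otimes m}$, where $m$ counts all qubits used to produce one outcome, including repeated copies. Our examples are erasure, amplitude damping with decay probability $\gamma$, and the depolarizing channel

$$\rho\mapsto(1-p)\rho+\tfrac p3(X\rho X+Y\rho Y+Z\rho Z),\qquad 0\le p\le\tfrac34 .$$

### C. Codes and capacity

Let $\Phi_N$ be the maximally entangled state of two $N$-dimensional systems. Define

$$F_N(\mathcal M)=\max_{\psi,\mathcal D}\ \langle\Phi_N|(\mathrm{id}_R\otimes\mathcal D\mathcal M)(\psi_{RA})|\Phi_N\rangle ,$$

where $\dim R=N$, $\psi$ is pure and $\mathcal D$ is a decoding channel. Product states give $F_N\ge1/N$.

The quantum capacity $Q(\mathcal N)$ is the supremum over $m$ of the maximal coherent information of $\mathcal N^{\otimes m}$, divided by $m$. At every smaller rate, a whole subspace can be transmitted with worst-case fidelity tending to one [6,7]. For amplitude damping and erasure, $Q>0$ exactly when the noise probability is below $1/2$. For depolarizing noise, the threshold $p_*=\inf\{p:Q=0\}$ lies in $[0.189,0.25]$.

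## III. Results

### A. The capacity law

**Theorem 1** (Capacity law for pure-state embeddings). *Fix $0<\delta\le1/2$, $0<\epsilon\le2^{-15}\delta^4$, and a channel $\mathcal N$ from a qubit to a finite-dimensional system. Let $L^*(m)$ be the largest value of $L_\delta(\phi)$ over pure-state embeddings on $n\le m$ qubits that have an $\epsilon$-implementation through $\mathcal N^{\otimes m}$. The following hold as $m\to\infty$, with constants depending on $\mathcal N,\delta,\epsilon$.*

*(a) For every $\mathcal N$,*
$$L^*(m)\le 2^{\,mQ(\mathcal N)+O(\sqrt m\,\log^{3/2}m)} .$$
*If $Q(\mathcal N)>0$, then also $L^*(m)\ge2^{mQ(\mathcal N)-o(m)}$.*

*(b) For amplitude damping with $\gamma=1/2$, $L^*(m)\ge2^{\Omega(\sqrt m)}$.*

*(c) For amplitude damping with $1/2<\gamma<1$, $L^*(m)=m^{\Theta(\log m)}$. The upper bound also holds for erasure probability above $1/2$ and for depolarizing noise with $p>p_*$.*

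*(d) For depolarizing noise with $1/4<p\le3/4$, $L^*(m)\le m^{O(1)}$.*

*All the lower bounds are attained by suitably encoded amplitude embedding.*

See the proof in Appendix A 1.

Logarithmic compactness thus survives exactly when $Q>0$. It then costs $(1+o(1))\log d/Q$ physical qubits. Once $Q=0$, the type of noise still matters. Amplitude damping allows a superpolynomial number of features at every $\gamma<1$, whereas strong depolarizing noise does not.

### B. From embeddings to codes

The upper bounds follow from a statement about a single use of any channel. It therefore also covers correlated noise.

**Theorem 2** (An embedding of large description length requires a large code). *There is an absolute constant $C$ with the following property. Let $m\ge2$, $0<\delta\le1/2$ and $\epsilon\le2^{-15}\delta^4$. Let $\mathcal M$ have input and output dimensions at most $2^m$, and suppose that $F_N(\mathcal M)\le(\delta/m)^C$. Then every pure-state embedding on $n\le m$ qubits with an $\epsilon$-implementation through $\mathcal M$ satisfies*

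$$L_\delta(\phi)\le N\,(m/\delta)^C .$$

See the proof in Appendix A 2.

The proof first examines the second-order harmonics of the readout, viewed as a function of the measured direction. They yield a decoder that does not depend on $W$. It remains to count the pure states that a fixed decoder can output.

### C. Metric entropy of joint numerical ranges

Regard $\mathbb C^D$ as a real space with inner product $\langle u,v\rangle=\operatorname{Re}u^\dagger v$. For operators $K_1,\dots,K_D$ on a Hilbert space $\mathcal H$, put

$$\mathcal K=\{(\operatorname{tr}\rho K_i)_i:\rho\text{ a state}\},\qquad H(u)=\tfrac12\sum_i(u_iK_i^\dagger+\bar u_iK_i).$$

**Theorem 3** (Entropy bound). *Let $m\ge2$, $N\ge1$ and $0<\delta\le1$. Suppose that $D,\dim\mathcal H\le2^m$ and $\sum_iK_i^\dagger K_i\le I$. Suppose also that, for every state $\rho$, the real quadratic form $u\mapsto\operatorname{tr}\rho H(u)^2$ has at most $N$ eigenvalues above $\delta^2/(32m^2)$. Then every subset $X\subset\mathcal K$ with pairwise distances at least $2\delta$ satisfies*

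$$\log|X|\le N(m/\delta)^{C'},$$

*where $C'$ is an absolute constant.*

See the proof in Appendix A 3.

Matrix Gaussian inequalities [15] and Sudakov's inequality [16] give a similar bound with $N$ replaced by the largest *trace* of these forms. That is not enough here, because exponentially many small eigenvalues can dominate the trace. A local dimension count is also not enough, because it does not bound the number of isolated points.

Our proof moves each point slightly, by a procedure that contracts the directions with small eigenvalues. It then approximates this procedure by one polynomial of low degree and quantizes the polynomial on a Fock space. The trace bound is applied to the resulting operators.

### D. Codes of low fidelity

**Theorem 4** (Size of codes of low fidelity). *Let $\mathcal N$ be a finite-dimensional channel and $m\ge2$. Put $F=F_N(\mathcal N^{\otimes m})$ and $\ell=\log(2m/F)$. The following hold with constants depending only on $\mathcal N$.*

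*(a) $\log N\le mQ(\mathcal N)+O(\sqrt{m\ell}\,\log m+\ell)$.*

*(b) $\log N=O(\ell\log m)$ for amplitude damping with $\gamma>1/2$. The same holds if $\mathcal N$ is a zero-capacity channel followed, with positive probability, by replacement of the output with a fixed state.*

*(c) For depolarizing noise with $1/4<p\le3/4$, there is $\theta>0$ such that $F\le N^{-\theta}$ for all $m$ and $N$.*

See the proof in Appendix A 4.

Part (a) is a quantitative form of the strong converse of Refs. [9,10]. We prove it by the method of Beigi and Tomamichel [10], who approximate the projector onto the Stinespring image by a polynomial. Part (b) sharpens that method by using the extra noise. Part (c) uses analytic continuation in the space of cloning maps.

## IV. Discussion

For the models considered here, the quantum capacity is the exact exponent of the amount of data that noisy qubits can embed. Knowing the data and choosing the embedding freely do not improve on amplitude embedding followed by a quantum code.

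The restriction to pure states is necessary. Any distribution on $m$ bits can be sampled through a classical channel, and there are doubly exponentially many well-separated distributions. Our proof also uses the full output distribution. It does not cover an implementation that estimates only one expectation value, or one that alternates data-dependent and parameter-dependent operations across several noise layers. The classical descriptions are short, but we do not claim that they are efficiently computable.

For depolarizing noise with $p_*<p\le1/4$, we prove only a quasi-polynomial bound. Whether it can be made polynomial remains open.

## Appendix A: Proofs

In Sections 2 and 3 below, $\Lambda$ denotes a quantity bounded by $(m/\delta)^{O(1)}$, with an absolute exponent. Its value may change from line to line.

### 1. Proof of Theorem 1

**Upper bounds.** The channel $\mathcal N^{\otimes m}$ has input and output dimensions at most $2^{m'}$ with $m'=O(m)$. Let $N$ be the least integer with $F_N\le(\delta/m')^C$. It exists by Theorem 4(a). Theorem 4 applies to $N-1$ with $\ell=O(\log m)$, and Theorem 2 gives $L^*(m)\le Nm^{O(1)}$.

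This proves all the upper bounds. For (c), note that an erasure or depolarizing channel beyond its threshold is a less noisy zero-capacity channel followed by occasional replacement.

**Lower bounds.** It suffices to transmit an arbitrary $n$-qubit state with trace-distance error $\epsilon$. This implements amplitude embedding, with $L_\delta=\Omega(2^n)$. Part (a) is then the coding theorem [6,7].

For (b), the encoding $|0\rangle,|1\rangle\mapsto|01\rangle,|10\rangle$ turns damping into erasure with probability $1/2$. A random stabilizer code with $n$ logical and $h=n^2$ physical qubits fails on a given set of $e$ erasures with probability at most $4^e2^{n-h}$. The event $e\le(h-n)/2-1$ has probability bounded below. Hence some code succeeds with constant probability, and the receiver knows when it does. Sending $O(\log(1/\epsilon))$ copies gives $m=O(n^2)$.

For (c), let $n=k^2$. Store each block of $k$ logical qubits as the position of one excitation among $2^k$ physical qubits. With probability $(1-\gamma)^k$ all $k$ excitations survive. The state is then unchanged, and the receiver detects this event by counting excitations. Sending $\lceil(1-\gamma)^{-k}\ln(1/\epsilon)\rceil$ copies gives $m=2^{O(k)}$, so $n=\Omega(\log^2m)$. ∎

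### 2. Proof of Theorem 2

Put $\alpha=\delta/4$ and $\sigma_x=\mathcal M(\rho_x)$. We may assume $D\ge8/\alpha^2$, since otherwise the volume bound $L_\delta\le2D\log(3/\delta)$ suffices.

**Lemma 1** (A fixed decoder). *Let $x$ be uniform on a finite set. Let $c_x$ be unit vectors with $|\langle c_x|\phi_x\rangle|\ge\alpha$. Then some channel maps the states $\sigma_x$ either to the $c_x$ or to their conjugates $\bar c_x$, with average fidelity at least $f_0=(\alpha^2/96m)^2$.*

*Proof.* Associate the vector $u=\sqrt D\,W^\dagger|j\rangle$ with the outcome $(W,j)$, and put $t=|\langle c_x|u\rangle|^2$. In the ideal model, $u$ has density $|\langle\phi_x|u\rangle|^2$ relative to the uniform measure on the sphere of radius $\sqrt D$. Therefore

$$\mathbb E\,t=\tfrac D{D+1}\big(1+|\langle c_x|\phi_x\rangle|^2\big),\qquad \mathbb E\,t^2\le6 .$$

Since $t\ge0$, a change of $\epsilon$ in total variation lowers its mean by at most $\sqrt{6\epsilon}$. In the implementation, the mean of $t-1$ is thus at least

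$$\alpha^2-2/D-\sqrt{6\epsilon}\ge\alpha^2/2 .$$

Let $f$ be the larger of the two optimal average fidelities. Put $\omega=\mathbb E_x|c_x\rangle\langle c_x|\otimes\sigma_x$, and let $\Gamma$ transpose the first factor. Semidefinite duality for the min-entropy [17] gives states $\tau_1,\tau_2$ with

$$\omega\le f\,I\otimes\tau_1,\qquad\omega^\Gamma\le f\,I\otimes\tau_2 .$$

Put $\tau=\tau_1+\tau_2+\mathbb E_x\sigma_x$. On its support write

$$\tau^{-1/2}\omega\tau^{-1/2}=\sum_{il}|i\rangle\langle l|\otimes Y_{il}.$$

This block matrix and its partial transpose are positive, with norm at most $f$. Moreover $\sum_iY_{ii}\le I$, so $\sum_{il}Y_{il}Y_{il}^\dagger\le fI$. Define $Y(u)=\sum_{il}(\bar u_iu_l-\delta_{il})Y_{il}$. Then

$$\frac{\alpha^2}2\le\mathbb E_W\sum_j\operatorname{tr}\big[O_{W,j}\tau^{1/2}Y(u)\tau^{1/2}\big]\le3\,\mathbb E_W\max_j\|Y(u)\|\le3\big(D\,\mathbb E_u\operatorname{tr}Y(u)^{2m}\big)^{1/2m},$$

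where $u$ is uniform in the last expression. By Jensen's inequality in the radial variable, this expression can only increase when $u$ is replaced by a standard complex Gaussian vector.

We bound the Gaussian moment by the usual Fock-space argument for noncommutative Khintchine inequalities, cf. [18]. Represent $u_i$ as $a_i+b_i^\dagger$ in the vacuum of two families of bosons. Then

$$\bar u_iu_l-\delta_{il}=a_i^\dagger a_l+b_l^\dagger b_i+b_ia_l+a_i^\dagger b_l^\dagger .$$

Only states with at most $2m$ bosons enter the moment. On these states, Cauchy–Schwarz bounds each of the first two contributions to $Y$ by $2mf$, and each of the last two by $2m\sqrt f$. Hence

$$\mathbb E\operatorname{tr}Y^{2m}\le2^m(8m\sqrt f)^{2m}.$$

This gives $\alpha^2/2\le48m\sqrt f$. ∎

**Lemma 2** (A short list). *Let $0<f\le1$ and $F_N(\mathcal M)\le\eta:=2^{-15}f/m^2$. Let $\mathcal D$ be a channel from $B$ to $\mathbb C^D$. There is a list of at most $2^{N(m/f)^{O(1)}}$ vectors in the unit ball with the following property. If a unit vector $c$ satisfies $\langle c|\mathcal D\mathcal M(\rho)|c\rangle\ge f$ for some state $\rho$, then $|\langle w|c\rangle|\ge\sqrt f/4$ for some listed $w$.*

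*Proof.* Let $V:A\to\mathbb C^D\otimes E$ be a Stinespring isometry of $\mathcal D\mathcal M$, with $\dim E\le4^m$. On $\mathcal H=A\oplus E$, let $K_u=(\langle u|\otimes I)V$ map $A$ to $E$ and vanish on $E$. Let $K_i$ correspond to the basis vectors. Then

$$4H(u)^2=K_u^\dagger K_u+K_uK_u^\dagger .$$

Fix a state $\rho$ on $\mathcal H$. The Hermitian form $\operatorname{tr}\rho K_u^\dagger K_u$ has trace at most one. It therefore has at most $1/\eta\le N$ eigenvalues above $\eta$.

Suppose that $\operatorname{tr}\rho K_uK_u^\dagger>\eta$ on $N$ orthonormal vectors $u_a$. Then some unit vector $e\in E$ has $N^{-1}\sum_a\|V^\dagger(u_a\otimes e)\|^2>\eta$. The input proportional to $\sum_a|a\rangle\otimes V^\dagger(u_a\otimes e)$ would give $F_N>\eta$, which is excluded.

So the real form $\operatorname{tr}\rho H(u)^2$ has at most $4N$ eigenvalues above $\eta$. Theorem 3, with parameters $3m$, $4N$ and $\sqrt f/8$, provides a $(\sqrt f/4)$-net of $\mathcal K$ of the stated size.

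For $c$ as in the lemma, there are unit vectors $\psi\in A$ and $e\in E$ with $\langle e|K_c|\psi\rangle\ge\sqrt f$. The state $(\psi+e)/\sqrt2$ gives a point $v\in\mathcal K$ with $\langle c|v\rangle\ge\sqrt f/2$. Take for $w$ the net point nearest to $v$. ∎

We now prove the theorem. Let $X_0$ index a finite family of states $\phi_x$ with pairwise trace distances above $\delta$, and put $\mathcal V_0=\{0\}$. We construct nested sets $X_j$ and subspaces $\mathcal V_j$ of dimension at most $j$.

Stop if at least half of the vectors indexed by $X_j$ lie within distance $\alpha$ of $\mathcal V_j$. Their projections onto $\mathcal V_j$ are $(\delta/2)$-separated, so in this case $|X_j|\le2(5/\delta)^{2j}$.

Otherwise, keep the vectors farther than $\alpha$ from $\mathcal V_j$. Let $c_x$ be the normalized component of $\phi_x$ orthogonal to $\mathcal V_j$. The decoder of Lemma 1 has fidelity at least $f_0/2$ on at least a fraction $f_0/2$ of these $x$. Apply Lemma 2 with $f=f_0/2$, which is allowed when $C$ is large, and conjugate the list if necessary. We obtain one vector $w$ and a subset $X_{j+1}\subset X_j$ with

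$$|X_{j+1}|\ge2^{-N\Lambda}|X_j|,\qquad|\langle w|c_x\rangle|^2\ge f_0/32\quad(x\in X_{j+1}).$$

Put $\mathcal V_{j+1}=\mathcal V_j+\mathbb Cw$. For every $x\in X_{j+1}$, the squared norm of the projection of $\phi_x$ grows by at least $\alpha^2f_0/32$. The process therefore stops within $\Lambda$ steps, and $\log|X_0|\le N\Lambda$. ∎

### 3. Proof of Theorem 3

Put $k=2m$ and $\beta=4m/\delta^2$. Define

$$h(u)=\tfrac1k\operatorname{tr}H(u)^k,\qquad g(u)=\nabla h(u)=\big(\operatorname{tr}K_iH(u)^{k-1}\big)_i .$$

The function $h$ is convex. All bounds below are uniform in the starting point $v_0\in\mathcal K$.

**Step 1: moving the points.** We use the proximal point method [19]. For $t=1,\dots,m$, let $u_t$ minimize $h(u)+\|u\|^2/(2\beta)-\langle u,v_{t-1}\rangle$, and put $v_t=g(u_t)$. Thus

$$g(u_t)+u_t/\beta-v_{t-1}=0 .\tag{A1}$$

Let $h^*$ be the Legendre transform of $h$. Since $\langle u,v_0\rangle\le\|H(u)\|_k$, we have $h^*(v_0)\le1-1/k$. Moreover,

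$$h^*(v_t)=(1-1/k)\operatorname{tr}H(u_t)^k,\qquad h^*(v_{t-1})\ge h^*(v_t)+\|u_t\|^2/\beta .$$

It follows that

$$\|H(u_t)\|_k\le1,\qquad\sum_t\|u_t\|^2\le\beta,\qquad\|v_m-v_0\|\le\sqrt{m/\beta}=\delta/2 .\tag{A2}$$

Let $B_t$ be the Hessian of $h$ at $u_t$, and write $M=H(u_t)$. Expanding in an eigenbasis of $M$ and using the arithmetic–geometric mean inequality gives

$$0\le\langle c,B_tc\rangle=\sum_{a+b=k-2}\operatorname{tr}\big[H(c)M^aH(c)M^b\big]\le k\operatorname{tr}\big[M^{k-2}H(c)^2\big].$$

Since $\|I\|_k\le\sqrt2$, Hölder's inequality gives $\operatorname{tr}M^{k-2}\le2$. Therefore $\|B_t\|\le2k$. By the hypothesis, $\beta B_t$ has at most $N$ eigenvalues above $1/2$.

**Step 2: norms on power series.** Write $u\in\mathbb C^D$ as the pair $(u,\bar u)$, and let the two halves of a pair $y=(z,w)$ vary independently. Real polynomial maps extend to complex polynomial maps of pairs, and real-linear maps keep their singular values. In particular,

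$$H(y)=\tfrac12\sum_i(z_iK_i^\dagger+w_iK_i),\qquad g(y)=\big(\operatorname{tr}K_iH(y)^{k-1},\ \operatorname{tr}K_i^\dagger H(y)^{k-1}\big)_i .$$

We substitute power series in $\zeta\in\mathbb C^{D'}$, where $D'=(m+1)D$. A series with values in a finite-dimensional Hilbert space $\mathcal V$ has the form $f=\sum_jf_j\zeta^{\otimes j}$, with linear maps $f_j:\mathrm{Sym}^j\mathbb C^{D'}\to\mathcal V$. For $0<\kappa\le1$, define

$$|f|_2=\sum_j\|f_j\|_2,\qquad|f|_\infty=\sum_j\|f_j\|,\qquad|f|_{(\kappa)}=\inf_{f=f'+f''}\big(|f'|_2+|f''|_\infty/\kappa\big).$$

Then $|f|_\infty\le|f|_{(\kappa)}\le|f|_2\le\sqrt{\dim\mathcal V}\,|f|_\infty$. The norm $|f|_{(\kappa)}$ equals $|f|_\infty$ for $\kappa=1$, and equals $|f|_2$ for $\kappa\le(\dim\mathcal V)^{-1/2}$.

If $\varphi$ has values in $\mathcal V\otimes\mathcal V'$, let $f\cdot\varphi$ denote contraction of the $\mathcal V$ indices. We have

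$$\begin{aligned}
|f\otimes\tilde f|_2&\le|f|_2|\tilde f|_2,&\qquad|f\otimes\tilde f|_{(\kappa)}&\le|f|_{(\kappa)}|\tilde f|_{(\kappa)},\\
|f\cdot\varphi|_2&\le|f|_\infty|\varphi|_2,&\qquad|f\cdot\varphi|_{(\kappa)}&\le|f|_2|\varphi|_{(\kappa)}.
\end{aligned}\tag{A3}$$

To check these, consider homogeneous terms. Both matrix norms are multiplicative under tensor products, and restriction to symmetric tensors cannot increase them. For the second inequality, measure $f'\otimes\tilde f'$ in $|\cdot|_2$ and the other three products in $|\cdot|_\infty$. The third is the matrix inequality $\|XY\|_2\le\|X\|\|Y\|_2$. Contracting $\varphi$ with a unit vector of $\mathcal V'$ and using the same inequality gives $|f\cdot\varphi|_\infty\le|f|_2|\varphi|_\infty$. Together with the third, this gives the fourth.

Give pairs of series the Banach norm

$$\|(z,w)\|_{(\kappa)}=|z|_{(\kappa)}+|w|_2 .$$

Let $Y=M_0H(y_1)M_1\cdots H(y_j)M_j$, with constant matrices $M_l$ and exponents satisfying $\sum_l1/p_l=1$. We claim that

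$$\big\|(\operatorname{tr}K_iY,\operatorname{tr}K_i^\dagger Y)_i\big\|_{(\kappa)}\le2^{1-j}\prod_{l=0}^j\|M_l\|_{p_l}\prod_{l=1}^j\|y_l\|_{(\kappa)} .\tag{A4}$$

By multilinear complex interpolation [20], it suffices to treat the case where one $p_l$ is $1$ and the others are $\infty$. By convexity, that matrix may be taken to have rank one. Cutting the trace there leaves $(\mathsf bK_i\mathsf a,\ \mathsf bK_i^\dagger\mathsf a)_i$, with a row $\mathsf b$ and a column $\mathsf a$ of series.

Measure rows in $|\cdot|_2$ and columns in $|\cdot|_{(\kappa)}$. The operator $\mathbf K=\sum_i|i\rangle\otimes K_i$ is a contraction, and

$$2H(y)\mathsf a=\mathbf K^\dagger(z\otimes\mathsf a)+w\cdot\mathbf K\mathsf a,\qquad2\,\mathsf bH(y)=z\cdot(\mathsf b\mathbf K^\dagger)+(w\otimes\mathsf b)\mathbf K .$$

By (A3), each factor $H(y)$ multiplies either norm by at most $\|y\|_{(\kappa)}/2$. The two halves of the output are $\mathsf b\cdot\mathbf K\mathsf a$ and $\mathsf a\cdot(\mathsf b\mathbf K^\dagger)$. By (A3) again, their respective norms are at most $|\mathsf b|_2|\mathsf a|_{(\kappa)}$. This proves (A4).

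Now expand $g(u_t+y)$. Its $j$-linear part is a sum of $\binom{k-1}j$ terms with $M_l=M^{a_l}$ and $\sum_l(a_l+1)=k$. Take $p_l=k/(a_l+1)$, so that $\|M_l\|_{p_l}\le\sqrt2$ by (A2). The $j$-linear part therefore has norm at most $3k^j$. Consequently:

> **(∗)** For every $\kappa$, the first two derivatives of $y\mapsto g(u_t+y)$ are bounded by $\Lambda$ in the norm $\|\cdot\|_{(\kappa)}$, on the ball of radius $1/(2k)$.

We also need bounds for constant matrices $X$ acting on pairs. Let $\Sigma(z,w)=(z,-w)$ and $\nu(X)=\|X\Sigma-\Sigma X\|_2$. Inspecting the four blocks of $X$ gives

$$\|Xy\|_{(\kappa)}\le\big(2\|X\|+\nu(X)\big)\|y\|_{(\kappa)} .\tag{A5}$$

The commutator rules give

$$\nu(XX')\le\nu(X)\|X'\|+\|X\|\nu(X'),\qquad\nu(X^{-1})\le\|X^{-1}\|^2\nu(X).$$

Apply the bound on the linear part of $g$ to $y=(\zeta^{(0)},0)$ with $\kappa=1$, where $\zeta^{(0)}$ consists of $D$ of the variables. It shows that the $z\to w$ block of $B_t$ has Hilbert–Schmidt norm at most $3k$. The $w\to z$ block is its conjugate, so $\nu(B_t)\le9k$.

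**Step 3: the end point has small derivatives.** Put

$$R_t=(B_t+1/\beta)^{-1},\qquad P_t=B_tR_t,\qquad\kappa_t=2^{-t}N^{-1/2}.$$

Then $\|R_t\|\le\beta$ and $\nu(R_t),\nu(P_t)\le\Lambda$. Each $P_t$ is a contraction with at most $N$ singular values above $1/2$. So $X=P_t\cdots P_{s+1}$ is a contraction with $\nu(X)\le\Lambda$ and at most $mN$ singular values above $2^{s-t}$.

Split its $z\to z$ block as $X_{zz}=X'+X''$, with $\|X'\|_2\le\sqrt{mN}$ and $\|X''\|\le2^{s-t}$. For any splitting $z=z'+z''$, write

$$X_{zz}z=(X_{zz}z'+X'z'')+X''z'' .$$

Since $\sqrt N\le1/\kappa_s$, this gives $|X_{zz}z|_{(\kappa_t)}\le(1+\sqrt m)|z|_{(\kappa_s)}$. The outputs of the other three blocks are bounded in $|\cdot|_2$. Hence

$$\|P_t\cdots P_{s+1}\,y\|_{(\kappa_t)}\le\Lambda\|y\|_{(\kappa_s)} .\tag{A6}$$

Perturb $v_0$ by $e_0=r(\zeta^{(0)},0)$, so that $\|e_0\|_{(\kappa_0)}\le r\sqrt N$. We solve (A1) successively for the perturbations $d_t$ of $u_t$ and $e_t$ of $v_t$. Let $g_{\ge2}$ denote the terms of order at least two in the expansion at $u_t$. The equations are

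$$d_t=R_t\big(e_{t-1}-g_{\ge2}(d_t)\big),\qquad e_t=P_te_{t-1}+\beta^{-1}R_t\,g_{\ge2}(d_t).$$

Put $a_t=\|e_t\|_{(\kappa_t)}$. If $a_{t-1}\le1/\Lambda$, then (∗), (A5) and the contraction principle give a solution with $\|d_t\|_{(\kappa_{t-1})}\le\Lambda a_{t-1}$. The last term of $e_t$ then has norm at most $\Lambda a_{t-1}^2$, and halving $\kappa$ at most doubles it. Unrolling the recursion and using (A6) gives

$$a_t\le\Lambda\Big(a_0+\sum_{s<t}a_s^2\Big).$$

Choose $r=1/(\Lambda\sqrt N)$ with a sufficiently large $\Lambda$. Induction gives $a_t\le\Lambda r\sqrt N\le1$ for all $t\le m$. Since $\kappa_m\le D^{-1/2}$, both halves of $e_m$ have $|\cdot|_2$ norm at most one.

**Step 4: one polynomial of low degree.** Treat $\mathbf y=(v_0,u_1,\dots,u_m)\in\mathbb C^{D'}$ as independent variables. Let $\mathcal E(\mathbf y)$ be the vector of left sides of (A1), with $v_t=g(u_t)$ for $t\ge1$. Step 1 associates with each point of $\mathcal K$ a zero $\mathbf p$ of $\mathcal E$, and $\|\mathbf p\|^2\le1+\beta$.

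Let $J(\mathbf y)$ be the Jacobian of $\mathcal E$ in $u_1,\dots,u_m$. It is block bidiagonal. Let $J^{\mathsf T}$ have the same blocks in transposed positions. At $\mathbf p$ this is the adjoint of $J$, and $\|J\|\le5k$. The nonzero blocks of $J(\mathbf p)^{-1}$ are $R_tP_{t-1}\cdots P_s$ for $s\le t$, so $\|J(\mathbf p)^{-1}\|\le m\beta$.

Define the polynomial matrices

$$\Theta=I-\frac{J^{\mathsf T}J}{(5k)^2},\qquad\Xi=\frac1{(5k)^2}\sum_{l=0}^{S-1}\Theta^lJ^{\mathsf T},\qquad\text{so that}\quad I-\Xi J=\Theta^S .$$

At $\mathbf p$ we have $\|\Theta\|\le1-1/\Lambda$ and $\nu(\Theta^l)\le\Lambda l\|\Theta\|^{l-1}$.

For the rest of this step we use the norm $\|\cdot\|_{(1)}$ and the operator norm that it induces. Passing between a tuple and its blocks costs at most a factor $m+1$. By (A5), all powers of $\Theta(\mathbf p)$ have norm at most some $\Lambda_0\le\Lambda$. We can also fix $S\le\Lambda$ such that $\Theta(\mathbf p)^S$ has norm at most $1/8$.

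Substitute $\mathbf y=\mathbf p+r(\zeta,0)$. By (∗), $\Theta$ changes by at most $\Lambda r$. Its $l$-th power therefore changes by at most $\Lambda_0[(1+\Lambda_0\Lambda r)^l-1]$. For $r\le1/\Lambda$, it follows that $\Theta(\mathbf y)^S$ has norm at most $1/4$ and $\Xi(\mathbf y)$ has norm at most $\Lambda$.

Let $\Delta$ be a correction to $u_1,\dots,u_m$, and put

$$\Psi(\mathbf y,\Delta)=\Delta-\Xi(\mathbf y)\,\mathcal E(\mathbf y+\Delta).$$

This is a polynomial of degree $q\le\Lambda$. Its derivative in $\Delta$ is

$$\Theta(\mathbf y)^S+\Xi(\mathbf y)\big(J(\mathbf y)-J(\mathbf y+\Delta)\big).$$

By (∗), this has norm at most $1/3$ on a ball of some radius $r_0=1/\Lambda$. Decrease $r$ by a further factor $\Lambda$, so that $\|\Psi(\mathbf y,0)\|_{(1)}\le r_0/6$.

For complex $|s|\le2$, the map $\Delta\mapsto s\Psi(\mathbf y,\Delta)$ is then a contraction of this ball. Its fixed point $\Delta(s)=\sum_{j\ge1}s^j\Delta_j$ is holomorphic for $|s|<2$. Cauchy's estimate gives $\|\Delta_j\|_{(1)}\le2^{-j}r_0$. For our choice of $r$, the correction leading to the exact solution of Step 3 lies in the same ball. By uniqueness, it equals $\Delta(1)$.

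The coefficient $\Delta_j$ is the coefficient of $s^{j-1}$ in $\Psi(\mathbf y,\sum_{i<j}s^i\Delta_i)$. By induction, it is a real polynomial map of $\mathbf y$ of degree at most $jq$. This map vanishes at the zeros of $\mathcal E$ and does not depend on $\mathbf p$. Define

$$G(\mathbf y)=g\Big(u_m+\sum_{j\le j_0}\Delta_j(\mathbf y)_m\Big).$$

By (∗), the series $G(\mathbf p+r(\zeta,0))$ differs from $v_m+e_m$ by at most $\Lambda2^{-j_0}$ in $\|\cdot\|_{(1)}$. Choose $j_0\le\Lambda$ so that this is at most $D^{-1/2}$.

We have obtained a single real polynomial map $G$, of degree $q'\le\Lambda$, with two properties for every starting point:

- $G(\mathbf p)=v_m$.
- Both halves of $G(\mathbf p+r(\zeta,0))$ have $|\cdot|_2$ norm at most $4$.

**Step 5: counting.** Let $G_\mu(\mathbf y,\bar{\mathbf y})$, for $1\le\mu\le2D$, be the real coordinates of $G$. Put $\lambda=q'/r^2\le N\Lambda$. On the Fock space of $D'$ bosonic modes, define the normally ordered symmetric operators

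$$X_\mu=\ :\!G_\mu(a/\sqrt\lambda,\ a^\dagger/\sqrt\lambda)\!:\ .$$

Let $\xi$ be the coherent state of amplitude $\sqrt\lambda\,\mathbf p$. Then $\langle\xi|X_\mu|\xi\rangle=G_\mu(\mathbf p)$. The number operator $\hat N$ has mean $\lambda\|\mathbf p\|^2\le N\Lambda$ in this state.

Up to a displacement, $X_\mu\xi$ equals $G_\mu(\mathbf p,\bar{\mathbf p}+a^\dagger/\sqrt\lambda)|0\rangle$. Since $G_\mu$ is real, its antiholomorphic Taylor coefficients are the conjugates of its holomorphic ones. Writing $f_{\mu,j}$ for the coefficients of $G_\mu(\mathbf p+r\zeta,\bar{\mathbf p})$, we obtain

$$\sum_\mu\|X_\mu\xi\|^2=\sum_\mu\sum_{j\le q'}\frac{j!}{(\lambda r^2)^j}\|f_{\mu,j}\|^2\le16 .$$

For Hermitian matrices $Z,Z_\mu$ and independent standard real Gaussians $\gamma_\mu$, Ref. [15] gives

$$\mathbb E\operatorname{tr}\exp\Big(Z+\sum_\mu\gamma_\mu Z_\mu\Big)\le\operatorname{tr}\exp\Big(Z+\tfrac12\sum_\mu Z_\mu^2\Big).$$

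Compress the $X_\mu$ to a bounded number of bosons. For $\theta>0$, take

$$Z_\mu=\theta X_\mu,\qquad Z=-\tfrac{\theta^2}2\sum_\mu X_\mu^2-\ln(D'+1)\,\hat N .$$

The right side is then at most $(1+1/D')^{D'}\le e$.

Apply $\langle\xi|Y|\xi\rangle\le\ln\operatorname{tr}e^Y$ to the normalized truncations of the finitely many coherent states arising from the set $X$. Use Jensen's inequality and let the truncation tend to infinity. The result is

$$\theta\ \mathbb E\max_{v_0\in X}\langle\gamma,v_m\rangle\le1+8\theta^2+N\Lambda .$$

Optimizing $\theta$ bounds the expected maximum by $\sqrt{N\Lambda}$. By (A2), the end points $v_m$ are $\delta$-separated. Sudakov's inequality [16] bounds the expected maximum below by $c\,\delta\sqrt{\log|X|}$, with $c$ absolute. Hence $\log|X|\le N\Lambda$. ∎

### 4. Proof of Theorem 4

Let $\psi$ and $\mathcal D$ attain $F$, and put $T=(\mathrm{id}\otimes\mathcal D^\dagger)(\Phi_N)$. Then $0\le T\le I$ and $\operatorname{tr}_RT=I/N$. For every unit vector $\chi$ on $RBE'$, with $E'$ any further system,

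$$\operatorname{tr}_B\big[T|\chi\rangle\langle\chi|T\big]\le N^{-1}I_R\otimes\chi_{E'} .\tag{A7}$$

Indeed, for $v\in RE'$, expansion in a basis of $R$ gives $\langle v|T|\chi\rangle=\sum_{ij}T_{ij}\langle v_i|\chi_j\rangle$. Cauchy–Schwarz and $\sum_{ij}T_{ij}T_{ij}^\dagger\le I/N$ prove (A7).

**Common part of (a) and (b).** Write $\mathcal N=\mathcal S\circ\mathcal N_0$, with Stinespring isometries $V:A\to B_0E$ and $U:B_0\to BC$. In (a), take $\mathcal S=\mathrm{id}$. In (b), take $Q(\mathcal N_0)=0$; for amplitude damping, $\mathcal N_0$ has $\gamma=1/2$.

Let $\Pi=VV^\dagger$ on each site and $\hat n=\sum_{i=1}^m(I-\Pi_i)$. With tensor powers understood, put

$$\chi=U^\dagger TUV\psi,\qquad\chi_0=\Pi^{\otimes m}\chi .$$

Then $\|\chi_0\|\ge\langle V\psi|\chi\rangle=F$. After normalization, $\chi_0$ is a dilated output of $\mathcal N_0^{\otimes m}$. Its conditional entropy $H(R|E)$ is a coherent information, so it is at most $mQ(\mathcal N_0)$.

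Define

$$\|\xi\|_*^2=\min\{\operatorname{tr}\sigma:\operatorname{tr}_{B_0}|\xi\rangle\langle\xi|\le I_R\otimes\sigma_E\}.$$

Operator Cauchy–Schwarz shows that $\|\cdot\|_*$ is a norm. It satisfies $\|(X_{B_0}\otimes Y_E)\xi\|_*\le\|X\|\|Y\|\|\xi\|_*$, and (A7) gives $\|\chi\|_*\le N^{-1/2}$.

Suppose that $q$ is a polynomial of degree at most $s$ with

$$|q(b)|=O(1)\quad(b=0,\dots,s),\qquad\|q(\hat n)\chi-\chi_0\|\le F/(2m).\tag{A8}$$

Newton's formula writes $q(\hat n)$ as a combination of the products $\prod_{i\in I}(I-\Pi_i)$ over sets of $j\le s$ sites, with coefficients $O(2^j)$. Each $I-\Pi_i$ is a sum of $O(1)$ product contractions on $B_0E$. Hence

$$\|q(\hat n)\chi\|_*\le m^{O(s)}N^{-1/2}.$$

The normalized vector $q(\hat n)\chi$ therefore has $H(R|E)\ge\log N-O(s\log m+\ell)$. It lies within trace distance $1/(2m)$ of the normalized $\chi_0$. By continuity of the conditional entropy [21], the two entropies differ by at most $m^{-1}\log N+2$. Therefore

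$$\log N\le mQ(\mathcal N_0)+O(s\log m+\ell).\tag{A9}$$

**Part (a).** By Ref. [22], there is a polynomial of degree $s\le m$, with $s=O(\sqrt{m\ell})$, such that $q(0)=1$ and $|q(b)|\le2^{-\ell}$ for $b=1,\dots,m$. It satisfies (A8), and (A9) proves (a).

**Part (b).** Let $\Upsilon$ project onto $B\otimes\operatorname{supp}\big(\operatorname{tr}_BU\Pi U^\dagger\big)$. We first show that $\Upsilon Uv=Uv$ implies $v\in\operatorname{ran}V$.

Let $S_a$ and $E_b$ be the Kraus operators of $\mathcal S$ and $\mathcal N_0$, and write $v=\sum_bv_b\otimes|b\rangle$. The condition says that every relation $\sum c_{ab}S_aE_b=0$ implies $\sum c_{ab}S_av_b=0$.

- In the replacement case, the span of the $S_a$ contains $|e\rangle\langle y|$ for a fixed $e$ and all $y$. Every functional that vanishes on $\operatorname{ran}V$ therefore vanishes on $v$.
- For damping, $\mathcal S$ has decay probability $2\gamma-1>0$. The relations $S_1E_1=0$ and $S_1E_0=\sqrt{2\gamma-1}\,S_0E_1$ force $v_1=\langle1|v_0\rangle|0\rangle$. This says that $v\in\operatorname{ran}V$.

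By compactness, there is $0<\tau<1$ with $U^\dagger\Upsilon U\le\Pi+\tau^2(I-\Pi)$. The vector $TUV\psi$ lies in the range of $\Upsilon^{\otimes m}$, so

$$\|\tau^{-\hat n}\chi\|\le1 .$$

Now expand

$$\Big(\frac{1-w/\tau}{1-\tau w}\Big)^b=\sum_jc_j(b)w^j,\qquad\text{and put}\qquad q(b)=\sum_{j\le s}c_j(b)\tau^j .$$

Each $c_j$ is a polynomial in $b$ of degree at most $j$, and $q(0)=1$. The fraction has modulus $1/\tau$ on the unit circle, so $|c_j(b)|\le\tau^{-b}$. It vanishes at $w=\tau$, so

$$|q(b)|\le\tau^{s+1-b}/(1-\tau)\qquad(b=1,2,\dots).$$

Hence (A8) holds with $s=O(\ell)$, and (A9) proves (b).

**Part (c).** Let $V$ be a minimal Stinespring isometry of $\mathcal N$, and let $\Pi=VV^\dagger$. For a linear map $\mathcal J$ from operators on $BB'$ to operators on $A$, define the polynomial

$$f(\mathcal J)=\langle\psi|(\mathrm{id}_R\otimes\mathcal J^{\otimes m})(T_{RB}T_{RB'})|\psi\rangle .$$

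Let $\Omega$ be the convex set of maps $X\otimes Y\mapsto V^\dagger XZYV$ with $\|Z\|\le1$. On $\Omega$ we have

$$|f|=|\langle\psi|V^\dagger TZ^{\otimes m}TV|\psi\rangle|\le1 .$$

The choice $Z=\Pi$ gives a map $\mathcal J_1$ with $f(\mathcal J_1)=\|V^\dagger TV\psi\|^2\ge F^2$.

Call $\mathcal J$ a *cloner* if it is the adjoint of a channel whose two marginals equal $\mathcal N$. Every cloner lies in $\Omega$. Indeed, uniqueness of dilations writes its dilation both as $(I_B\otimes L)V$ and as $(I_{B'}\otimes L')V$, with isometries $L,L'$. We can then take $Z=(I\otimes L)^\dagger(I\otimes L')$. Moreover, (A7) gives $\|T_{RB'}T_{RB}\|\le1/N$. So $|f|\le1/N$ on cloners.

The marginals of the universal cloning channel [23] are depolarizing with $p=1/4$. Mixing it with the completely depolarizing channel gives a cloner $\mathcal J_0$ for $\mathcal N$ with a positive definite Choi matrix. Its contraction $Z_0$ satisfies $V^\dagger Z_0V=I$, and hence

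$$Z_0=\Pi+(I-\Pi)Z_0(I-\Pi).$$

Put $\Delta=\mathcal J_1-\mathcal J_0$. It follows that $\mathcal J_0+w\Delta\in\Omega$ whenever $|1-w|\le1$.

Write $\Delta=\Delta_1+i\Delta_2$, where both parts preserve Hermiticity. Both vanish on $X\otimes I$ and on $I\otimes Y$. So $\mathcal J_0+a\Delta_1+b\Delta_2$ is a cloner for all small real $a,b$.

Fix a small $t_0>0$, and let $0<t\le t_0$. For $z=a+ib$ with $b\ge0$ and $|z|\le2t$,

$$\mathcal J_0+t\Delta_1+z\Delta_2=b\,\mathcal J_1+(1-b)\Big(\mathcal J_0+\frac{t-b}{1-b}\Delta_1+\frac a{1-b}\Delta_2\Big)\in\Omega .$$

Thus $|f|\le1$ on this half-disc, and $|f|\le1/N$ on its diameter. The two-constants theorem [24] at $z=it$ gives

$$|f(\mathcal J_0+t\Delta)|\le N^{-\theta_1},$$

with an absolute $\theta_1>0$.

Apply the same theorem to the disc $|1-w|<1$ slit along $[0,t_0]$. Let $\theta_2>0$ be the harmonic measure of the slit seen from $w=1$. We obtain $F^2\le|f(\mathcal J_1)|\le N^{-\theta_1\theta_2}$. Neither exponent depends on $m$ or $N$. ∎

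## References

1. H. Kang, M. Sevior and M. Usman, *Fourier analysis of quantum neural network with non-linear data embedding*, arXiv:2606.14206.
2. M. Schuld, R. Sweke and J. J. Meyer, Phys. Rev. A **103**, 032430 (2021).
3. H. Mhiri et al., Quantum **9**, 1847 (2025).
4. P. Sulimov and C. Lehmann, *Hidden selection rules and amplitude ceilings in quantum Fourier models*, arXiv:2611.01314.
5. S. Wang et al., Nat. Commun. **12**, 6961 (2021).
6. I. Devetak, IEEE Trans. Inf. Theory **51**, 44 (2005).
7. H. Barnum, E. Knill and M. A. Nielsen, IEEE Trans. Inf. Theory **46**, 1317 (2000).
8. T. V. Kondra, R. Brinster, H. Kampermann, D. Bruß and N. Wyderka, *Sharp quantum capacity thresholds: exponential strong converses for degradable and antidegradable channels*, arXiv:2608.01308.
9. H.-C. Cheng and M. Tomamichel, *No information transmission through quantum channels above capacity*, arXiv:2609.08998.
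10. S. Beigi and M. Tomamichel, *Strong converses for quantum channel capacities from blowing-up lemmata*, arXiv:2609.11771.
11. C. Castro-Landolt, R. G. Ahmed and G. Smith, *Optimal fidelity over zero-capacity erasure channels*, arXiv:2611.30902.
12. H. Barnum, C. A. Fuchs, R. Jozsa and B. Schumacher, Phys. Rev. A **54**, 4707 (1996).
13. A. Montanaro, *Quantum states cannot be transmitted efficiently classically*, Quantum **3**, 154 (2019).
14. D. Gosset and J. Smolin, *A compressed classical description of quantum states*, arXiv:1801.05721.
15. J. A. Tropp, Found. Comput. Math. **12**, 389 (2012), Corollary 3.3 and Lemma 4.3.
16. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Theorem 3.18.
17. R. König, R. Renner and C. Schaffner, IEEE Trans. Inf. Theory **55**, 4337 (2009).
18. U. Haagerup and G. Pisier, Duke Math. J. **71**, 889 (1993).
19. R. T. Rockafellar, SIAM J. Control Optim. **14**, 877 (1976).
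20. J. Bergh and J. Löfström, *Interpolation Spaces* (Springer, 1976), Theorem 4.4.1.
21. A. Winter, Commun. Math. Phys. **347**, 291 (2016).
22. H. Buhrman, R. Cleve, R. de Wolf and C. Zalka, *Bounds for small-error and zero-error quantum algorithms*, Proc. FOCS (1999).
23. V. Bužek and M. Hillery, Phys. Rev. A **54**, 1844 (1996).
24. T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995), Section 4.3.
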